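\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Diag}{\mathrm{Diag}}

\title{Short Proofs for Matrix Completion Constructions of Maximally Recoverable Codes and MDP Convolutional Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dang, Lieb, Soto and Sprintson used matrix completion to construct Maximally Recoverable Locally Recoverable Codes (MR-LRCs) with unequal locality and Maximum Distance Profile (MDP) convolutional codes. We give simpler proofs for the same codes over the same fields. For MR-LRCs, one double-counting identity replaces the maximization of a quadratic form and treats all erasure patterns at once. The argument also allows any number of global parities. For MDP codes, one kernel computation replaces the two case analyses for degrees $2$ and $3$.
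\end{abstract}

\section{Introduction}

In a \emph{matrix completion problem}, part of a matrix is prescribed, and the remaining entries are to be chosen in a small finite field so that certain full-size minors are nonzero. A well-known instance asks for an MDS generator matrix with given zeros \cite{DSY14,Lov21,YH19}. Even when a completion is easy to write down, checking its minors can take considerable work.

\emph{Maximally Recoverable Locally Recoverable Codes} (MR-LRCs) give a problem of this kind. These codes correct every erasure pattern that their repair groups permit \cite{BHH13,GHJY14}; for constructions with unequal localities from sum-rank codes, see \cite{MPK19}. Dang, Lieb, Soto and Sprintson \cite[Theorem~3]{DLSS26} obtained very sparse MR-LRCs with unequal locality by completing Cauchy blocks with diagonal matrices of powers of an element $\alpha$. They write each minor as a polynomial in $\alpha$, express the range of its exponents as a quadratic form in the numbers of erasures, and maximize this form by an iterative weight-shifting procedure.

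\emph{Maximum Distance Profile} (MDP) convolutional codes \cite{GLRS06} were studied from the same viewpoint in \cite{DLM25}. In \cite[Theorems~7 and~8]{DLSS26}, a Vandermonde matrix is completed with a triangular Toeplitz matrix, giving MDP codes of degrees $2$ and $3$. Each degree has its own proof, which goes through the possible shapes of a minor one at a time. Other constructions with memory one can be found in \cite{LCEL23,SQF26}, the latter over smaller fields.

We give shorter proofs of these three theorems, for which we know of no proofs other than the original ones. Our main observation concerns the MR-LRC theorem: each exponent of $\alpha$ is a sum of subset sums, where the sizes of the subsets depend only on the erasure pattern. This identifies the lowest term and bounds the degree in one step, so there is nothing left to optimize. Section~2 collects the definitions. Section~3 proves the theorem on MR-LRCs, and Section~4, which is independent of it, proves the two theorems on MDP codes. Section~5 concludes with an open question. No result of \cite{DLSS26} or \cite{DLM25} is used in our proofs.

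\section{Preliminaries}

A $k\times n$ matrix with $k\le n$ is an \textbf{MDS matrix} if all its $k\times k$ minors are nonzero. A \textbf{Cauchy matrix} has entries $1/(a_i-b_j)$, where all the $a_i$ and $b_j$ are distinct. By Cauchy's determinant formula, its minors of every size are nonzero. A $k\times n$ \textbf{Vandermonde matrix} has columns $(1,a_j,\ldots,a_j^{k-1})^\top$ with distinct $a_1,\ldots,a_n$, and it is an MDS matrix.

\subsection{MR-LRCs with Unequal Locality (MR-LRCs with UL)}

Fix positive integers $\ell$, $h$ and $k_i\le n_i$ for $i=0,\ldots,\ell-1$, and put $K=k_0+\cdots+k_{\ell-1}$.

\begin{definition}\cite{DLSS26}\label{def:mr}
Consider a linear code of dimension $K$ whose coordinates are divided into \textbf{local repair groups} of sizes $n_0,\ldots,n_{\ell-1}$ and $h$ \textbf{global parities}. It is an \textbf{MR-LRC with UL} if
\begin{enumerate}
\item its restriction to group $i$ has dimension at most $k_i$, for every $i$;
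\item keeping any $k_i$ coordinates of each group $i$, together with the global parities, gives a $[K+h,K]$-MDS code.
\end{enumerate}
\end{definition}

For a generator matrix, Condition~2 says that every $K\times K$ submatrix with at most $k_i$ columns from each group $i$ is invertible.

\subsection{Convolutional Codes}

\begin{definition}
Let $\F$ be a finite field. An $(n,k,\delta)$ \textbf{convolutional code} is the $\F[z]$-row span of a matrix $G(z)\in\F[z]^{k\times n}$ of rank $k$ whose $k\times k$ minors have maximal degree $\delta$. Its \textbf{column distance} $d_j^c$ is the least Hamming weight of $(v_0,\ldots,v_j)$ over the codewords $\sum_i v_iz^i$ with $v_0\ne0$. The code is \textbf{MDP} if $d_L^c=(n-k)(L+1)+1$ for $L=\lfloor\delta/k\rfloor+\lfloor\delta/(n-k)\rfloor$.
\end{definition}

For $G(z)=G_0+G_1z$, a full-size minor of the \textbf{sliding generator matrix}
\[
G_1^c=\begin{bmatrix}G_0&G_1\\0&G_0\end{bmatrix}
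\]
is \textbf{non-trivial} if it uses at most $k$ of the first $n$ columns. The following standard criterion translates between minors and distances.

\begin{theorem}\cite[Theorem~2.4]{GLRS06}\label{thm:criterion}
Let $G(z)=G_0+G_1z$ have a polynomial right inverse. Then $d_1^c=2(n-k)+1$ if and only if all non-trivial minors of $G_1^c$ are nonzero.
\end{theorem}

\section{Construction of MR-LRCs with UL}

The codes of this section are generated by
\begin{equation}\label{eq:G}
G=\begin{bmatrix}
G_0& & &P_0\\
 &\ddots& &\vdots\\
 & &G_{\ell-1}&P_{\ell-1}
\end{bmatrix},
\end{equation}
where $G_i$ has size $k_i\times n_i$, $P_i$ has size $k_i\times h$, and all other blocks are zero. We number the last $h$ columns $0,\ldots,h-1$ and call them the global columns.

\begin{theorem}\cite[Theorem~3]{DLSS26}\label{thm:mr}
Suppose that $h\le\min_i k_i$ and
\begin{equation}\label{eq:d}
d\ \ge\ (\ell-1)\left\lfloor\frac h2\right\rfloor\left\lceil\frac h2\right\rceil+1.
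\end{equation}
Let $\alpha$ be a primitive element of $\F_{q^d}$, let the $G_i$ be Cauchy matrices over $\F_q$, and let
\[
P_i=\begin{bmatrix}\Diag(1,\alpha^i,\ldots,\alpha^{(h-1)i})\\ 0_{(k_i-h)\times h}\end{bmatrix}.
\]
Then $G$ generates an MR-LRC with UL over $\F_{q^d}$.
\end{theorem}

For $h=1$, which is listed separately in \cite{DLSS26}, condition \eqref{eq:d} reads $d\ge1$.

\begin{proof}
Let $Q_i$ consist of the first $h$ columns of the identity matrix $I_{k_i}$. Up to sign, a full-size minor of $[G_i\ Q_i]$ is $1$ or a minor of $G_i$. Hence
\begin{equation}\label{eq:hyp}
[G_i\ Q_i]\text{ is MDS over }\F_q
\quad\text{and}\quad
P_i=Q_i\,\Diag(1,\alpha^i,\ldots,\alpha^{(h-1)i}).
\end{equation}
Condition~1 of Definition~\ref{def:mr} holds because $G_i$ has $k_i$ rows. Let $M$ be a $K\times K$ submatrix of $G$ with $k_i-x_i$ columns from group $i$, where $x_i\ge0$, and with global columns $J\subseteq\{0,\ldots,h-1\}$. Thus $|J|=\sum_i x_i$. It suffices to show that $\det M\ne0$.

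Global column $j$ is a sum of $\ell$ vectors, the $i$-th of which is $\alpha^{ij}$ times the corresponding column of $Q_i$, padded with zeros. By multilinearity,
\begin{equation}\label{eq:expand}
\det M=\sum_{c\colon J\to\{0,\ldots,\ell-1\}} m_c\,\alpha^{e(c)},
\qquad e(c)=\sum_{j\in J}j\,c(j).
\end{equation}
Here $m_c\in\F_q$ is, up to sign, the determinant of a block diagonal matrix whose $i$-th block consists of $k_i-x_i+|c^{-1}(i)|$ distinct columns of $[G_i\ Q_i]$. By \eqref{eq:hyp}, $m_c\neq0$ exactly when all blocks are square, that is, when $c$ takes each value $i$ exactly $x_i$ times. We consider only such maps $c$, and let $c_0$ be the non-increasing one.

For $t=1,\ldots,\ell-1$, put $S_t(c)=\{j\in J: c(j)\ge t\}$. Each $j$ lies in exactly $c(j)$ of these sets. Therefore the sets determine $c$, and
\begin{equation}\label{eq:levels}
e(c)-e(c_0)=\sum_{t=1}^{\ell-1}\Bigg(\sum_{j\in S_t(c)}j-\sum_{j\in S_t(c_0)}j\Bigg).
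\end{equation}
Fix $t$. Both sets in the bracket have $u=x_t+\cdots+x_{\ell-1}$ elements, and $S_t(c_0)$ consists of the $u$ smallest elements of $J$. So the bracket is nonnegative, and it is zero only if the two sets agree. It is also at most
\[
\sum_{j=h-u}^{h-1}j-\sum_{j=0}^{u-1}j\ =\ u(h-u)\ \le\ \left\lfloor\frac h2\right\rfloor\left\lceil\frac h2\right\rceil.
\]
Thus $0<e(c)-e(c_0)<d$ for all $c\ne c_0$. It follows that $\det M=\alpha^{e(c_0)}f(\alpha)$ for a polynomial $f$ over $\F_q$ with $\deg f<d$ and $f(0)=m_{c_0}\ne0$. Since $\alpha$ is nonzero and has degree $d$ over $\F_q$, we get $\det M\ne0$.
\end{proof}

\begin{remark}
The expansion \eqref{eq:expand} and the plan of comparing its extreme exponents come from \cite{DLSS26}. The estimate $u(h-u)$ for a single subset sum appears in the proof of \cite[Theorem~5]{DLM25}, and splitting a function into its level sets is a classical tool for rearrangement inequalities \cite[Chapter~3]{LL01}. What is new here is the use of \eqref{eq:levels}.

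The proof in \cite{DLSS26} instead assumes $|J|=h$, computes the two extreme exponents, and reduces their difference to $\sum_{i<j}(j-i)x_ix_j$. It then maximizes this form by moving weight to the left or to the right, which needs a computation for each direction and an argument that the moves terminate. The case $|J|<h$ is left to the reader. Identity \eqref{eq:levels} makes all of these steps unnecessary and holds for every $J$.
\end{remark}

The Cauchy structure and the assumption $h\le\min_i k_i$ were needed only to obtain \eqref{eq:hyp}. The same proof therefore gives the following statement.

\begin{corollary}\label{cor:allh}
Let $h\ge1$ be arbitrary, let $d$ satisfy \eqref{eq:d}, and let $\alpha\ne0$ have degree $d$ over $\F_q$. If matrices $G_i$, $Q_i$, $P_i$ satisfy \eqref{eq:hyp}, then \eqref{eq:G} generates an MR-LRC with UL over $\F_{q^d}$.
\end{corollary}

For example, if $q\ge h+\max_i n_i$, one can take $[G_i\ Q_i]$ to be a Vandermonde matrix. This lifts the restriction on $h$, a task proposed in \cite[Section~5]{DLSS26}, although the $P_i$ are then no longer diagonal.

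\section{Construction of partial unit-memory MDP convolutional codes}

Let $1\le\delta=n-k\le k$, let $G_0\in\F_q^{k\times n}$ be a Vandermonde matrix with nodes $a_1,\ldots,a_n$, and let $\beta_1,\ldots,\beta_\delta$ lie in a finite extension $\F$ of $\F_q$. As in \cite{DLSS26}, put $G_1=[\hat X\ 0_{k\times k}]$, where
\[
\hat X=\begin{bmatrix}0_{(k-\delta)\times\delta}\\T\end{bmatrix},
\qquad
T=\begin{bmatrix}
\beta_1& & \\
\vdots&\ddots& \\
\beta_\delta&\cdots&\beta_1
\end{bmatrix}.
\]
Lower triangular Toeplitz matrices such as $T$ commute with each other, since they are polynomials in one shift matrix. This lets us reduce the problem to a condition on $T$ alone. Write $T_s$ for the matrix formed by the last $s$ rows of $T$.

\begin{theorem}\label{thm:mdp}
Suppose that, for each $s=1,\ldots,\delta$, the $\binom{\delta}{s}$ full-size minors of $T_s$ are linearly independent over $\F_q$. Then all non-trivial minors of $G_1^c$ are nonzero. If $k>\delta$, then $G_0+G_1z$ generates an $(n,k,\delta)$ MDP code over $\F$.
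\end{theorem}

\begin{proof}
A non-trivial minor belongs to a submatrix $M$ with $k-s$ of the first $n$ columns and $k+s$ of the last $n$, where $0\le s\le\delta$. Let $(u,v)M=0$ with $u,v\in\F^k$. It suffices to show that $u=0$, since then $vG_0$ has at least $k$ zeros and so $v=0$.

The polynomial $u(x)=\sum_{i=0}^{k-1}u_ix^i$ vanishes at $k-s$ nodes. Hence $u(x)=y(x)p(x)$ with $\deg y<s$ and
\[
p(x)=x^{k-s}+p_1x^{k-s-1}+\cdots+p_{k-s}\in\F_q[x].
\]
If $s=0$, then $u=0$, so let $s\ge1$ and identify $y(x)$ with its coefficient vector $y\in\F^s$. Let $R$ be the lower triangular Toeplitz matrix with first column $(1,p_1,\ldots,p_{\delta-1})^\top$, where $p_j=0$ for $j>k-s$. Its last $s$ rows list the coefficients of $x^{k-\delta},\ldots,x^{k-1}$ in $p,xp,\ldots,x^{s-1}p$. Therefore
\[
u\hat X=(0,y)RT=(0,y)TR=yT_sR.
\]

The last $k$ columns of $G_0$ are independent, so there is $H\in\F_q^{n\times\delta}$ with $G_0H=0$ whose first $\delta$ rows form $I_\delta$. The vector $w=uG_1+vG_0$ has at least $k+s$ zeros, and $wH=u\hat X$. Thus $yT_s=wHR^{-1}$ is an $\F$-linear combination of $\delta-s$ rows of $HR^{-1}$. These rows lie in $\F_q^\delta$, so they are annihilated by some $B\in\F_q^{\delta\times s}$ of rank $s$. This gives $yT_sB=0$. By the Cauchy--Binet formula, $\det(T_sB)$ is a linear combination of the full-size minors of $T_s$. Its coefficients are the full-size minors of $B$, which lie in $\F_q$ and are not all zero. Hence $\det(T_sB)\ne0$, so $y=0$ and $u=0$.

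Finally, let $k>\delta$. Only $\delta$ columns of $G_0+G_1z$ involve $z$. In the minor on the first $k$ columns, the coefficient of $z^\delta$ is $\pm\det T$ times a Vandermonde determinant of order $k-\delta$, and $\det T\ne0$ by the hypothesis for $s=\delta$. So the code has degree $\delta$, and $L=1$. The last $k$ columns form a constant invertible matrix, so Theorem~\ref{thm:criterion} applies and the code is MDP.
\end{proof}

\begin{corollary}\cite[Theorems~7 and~8]{DLSS26}
The conclusions of Theorem~\ref{thm:mdp} hold over $\F_{q^\delta}$ in each of the following cases:
\begin{itemize}
\item[(a)] $\delta=2$, and $\beta_1,\beta_2\in\F_{q^2}$ are linearly independent over $\F_q$;
\item[(b)] $\delta=3$, and $(\beta_1,\beta_2,\beta_3)=(\theta,\theta^2,1)$, where $\theta\in\F_{q^3}\setminus\F_q$ and the constant coefficient of the minimal polynomial of $\theta$ is not $-1$.
\end{itemize}
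\end{corollary}

\begin{proof}
In both cases the entries of $T_1$ form a basis of $\F_{q^\delta}$ over $\F_q$, and $\det T=\beta_1^\delta\ne0$. This leaves $s=2$ in (b), where
\[
T_2=\begin{bmatrix}\theta^2&\theta&0\\1&\theta^2&\theta\end{bmatrix}
\]
has minors $\theta^4-\theta$, $\theta^3$ and $\theta^2$. After division by $\theta$, a non-trivial $\F_q$-linear relation between them reads $a\theta^3+b\theta^2+c\theta-a=0$. As $\theta$ has degree $3$, we have $a\ne0$. The minimal polynomial of $\theta$ then has constant coefficient $-1$, a contradiction.
\end{proof}

\begin{remark}
The condition $k>\delta$ is a standing assumption in \cite[Section~2.2]{DLSS26}, and the MDP conclusion requires it. Indeed, an MDP code with $k=\delta=n-k$ has $d_2^c=3\delta+1$, whereas a row of $G_0+G_1z$ has weight at most $n+\delta=3\delta$. The statement about minors holds for $k=\delta$ as well.
\end{remark}

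\begin{remark}
Reading a kernel vector as a polynomial and factoring out its known roots is the usual argument for Reed--Solomon codes; it is applied to MDP codes in \cite[Lemma~III.3]{SQF26}. The condition that $\det(T_sB)\neq0$ for all $B\in\F_q^{\delta\times s}$ of rank $s$ is the known criterion for $T_s$ to generate a maximum rank distance code \cite{Gab85,HTM17}. The Moore matrices used for MDP codes in \cite{LCEL23} are the classical source of such codes.
\end{remark}

\section{Conclusion}

The constructions of \cite{DLSS26} can be verified without sorting their minors into cases. For MR-LRCs, the bound on the extension degree has a direct explanation: there are $\ell-1$ level sets, and each contributes at most $\lfloor h/2\rfloor\lceil h/2\rceil$ to the range of exponents. For MDP codes, everything reduces to the $\delta\times\delta$ matrix $T$.

For $\delta\ge4$, the hypothesis of Theorem~\ref{thm:mdp} cannot hold over $\F_{q^\delta}$, since $\binom{\delta}{2}>\delta$. The proof, however, needs only that every $T_s$ generates a maximum rank distance code. We leave open for which $q$ and $\delta\ge4$ a triangular Toeplitz matrix over $\F_{q^\delta}$ has this property.

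\end{document}
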